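# Learning Tilt Policies from Interfering Sectors: The Sample Complexity of Best Policy Identification on a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tilt policy shared by the sectors of a cellular network can be learned from their pooled data. However, sectors act simultaneously and disturb one another. We study Best Policy Identification (BPI) in contextual linear bandits when the answer must be correct under arbitrary interference between neighbors. For every instance and every placement of the sectors in the plane, we determine the high-confidence sample complexity up to a factor that depends only on the number of arms. It is given by a water-filling formula. The lower bound covers active learners that coordinate all sectors, and it is attained by a passive learner that logs independent random actions. In the simplest instance, $S$ sectors in clusters of size $m$ need order $S^{-1}\big((1+B)/\varepsilon^2+m/\varepsilon\big)\log(1/\delta)$ rounds, where $B<m$ is the actual, unknown strength of the interference. The second term is necessary even when no interference is present. Finally, on large blow-ups of an arbitrary graph, we show that the effective sample size is given exactly by the index coding broadcast rate of that graph.

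## I. Introduction

Remote Electrical Tilt (RET) optimization adjusts antenna tilts to balance coverage against capacity. Vannella, Proutiere, Jedra and Jeong [1] cast the search for a tilt policy as BPI in a contextual linear bandit. A central feature of their algorithms is a stopping rule, which tells the operator when the data certify a policy that is $\varepsilon$-optimal in every context. Since all sectors share one reward model, they treat the measurements from different sectors as independent samples.

Yet a tilt matters largely because of its effect on neighboring sectors. When all sectors are updated together, the noise of each sector depends on the actions of others. The operator knows which sectors are neighbors, but knows neither the form nor the strength of this dependence. Pooling the data as if they were independent invalidates the certificate. Keeping only non-adjacent sectors is safe, but it discards most of the data. How many samples is one round of the network really worth?

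We answer this question. We require correctness under every form of interference between neighbors, and we measure speed as a function of the interference actually present. Our contributions are as follows.

1. We prove an instance-specific lower bound for all active algorithms (Theorem 1). Its main step shows that neighbors playing a hat-guessing game can imitate the data of a non-interfering network with a different best policy.
2. We give a passive algorithm that matches this bound on every geometric network (Theorem 2). It knows neither the context distributions nor the strength of the interference. For the three-armed RET problem, the two bounds differ by a universal constant when $\delta$ is small. In particular, coordinating exploration across sectors gains at most a constant factor.
3. We show that, without geometry, the question contains the index coding problem (Theorem 3).

The first two results reveal a transition. Suppose that interference is weak and that a sector has about $m$ neighbors. Full pooling is possible when $m\lesssim1/\varepsilon$. Beyond this point a round is worth about $S/(m\varepsilon)$ samples, which is still $1/\varepsilon$ times more than a set of non-adjacent sectors provides.

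## II. Previous Work

### A. Contextual Linear Bandits

The algorithms of [1] build on optimal best arm identification in linear bandits [2]. Li et al. [3] treat policies that are near-optimal on average over contexts, and Degenne and Koolen [4] treat problems with several correct answers. Semiparametric bandits allow an arbitrary baseline reward, which is removed by centering the features [5]. Kim [6] gives nearly optimal identification bounds for that model. These works take one action per round, so simultaneous interference does not arise.

Coordinated identification is studied in [7], with fixed group reward distributions and independent noise. Recent work on bandits with network interference [8], [9] concerns regret under structured models.

### B. Inference under Interference

Sävje, Aronow and Hudgens [10] show that standard confidence statements can fail under interference. They repair them by inflating the variance with measures of the amount of interference. Other approaches use independent sets [11] or concentration for dependency graphs [13]. The Conflict Graph Design [12] estimates direct effects with variance of order $\lambda_{\max}(G)/S$, where $\lambda_{\max}(G)$ is the largest adjacency eigenvalue.

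For clusters of size $m$, these guarantees lead to at least order $m/\varepsilon^2$ measurements. The models of [10] and [12] allow the direct effect to differ between units. We keep the shared parameter of [1], and we show that the degree then costs only an additive $m/\varepsilon$.

### C. Tools

Our lower bound adapts the covering strategies for Ebert's hat game [14] and the classical strategy of guessing a sum modulo $K$. Our stopping rule follows testing by betting [17]. It uses the independence polynomial, whose positivity near the origin is the classical fact behind the Lovász local lemma [15], [16]. We bound its growth under interference by changing one coordinate at a time, in the spirit of [18].

Theorem 3 uses the guessing games of Riis [19]. It combines channel coding with channel simulation, as network equivalence theory does [21], and it simulates channels by rejection sampling [22].

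## III. Problem Setting

### A. Best Policy Identification on a Network

The sectors form a known undirected graph $G$ on $V=\{1,\dots,S\}$. We write $N(s)$ for the neighbors of $s$, and $N[s]=N(s)\cup\{s\}$. The context set $\mathcal X$ is finite, the arm set $\mathcal A$ has $K\ge2$ elements, and the features $\phi_{x,a}\in\mathbb R^d$ are known. The unknown parameter $\theta$ lies in a known set $\Theta\subset\mathbb R^d$. We assume that
$$|v|:=\max_{x,a}|v^\top\phi_{x,a}|\le1\qquad\text{for all }v\in\Theta-\Theta .$$

A *local disturbance* is a family $f=(f_s)_{s\in V}$ of functions $f_s:\mathcal A^{N(s)}\to\mathbb R$. Each round proceeds as follows.

1. Contexts $x_s\sim p_s$ are drawn, independently across sectors and independently of the past. Every context has positive probability in some sector.
2. The *environment* draws a local disturbance $f$. Its law may depend arbitrarily on the past and on all current contexts.
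3. The learner sees the contexts, but not $f$, and selects $a=(a_s)_{s\in V}$.
4. The learner observes
$$r_s=\theta^\top\phi_{x_s,a_s}+f_s(a_{N(s)}),\qquad s\in V .$$

At the end of some round $\tau$, the learner stops and returns a policy $\hat\pi:\mathcal X\to\mathcal A$. For $\varepsilon>0$, let
$$\mathrm{Alt}(x,a)=\{\mu\in\Theta:\max_b\mu^\top(\phi_{x,b}-\phi_{x,a})>\varepsilon\}.$$
A policy $\pi$ is $\varepsilon$-optimal for $\mu$ if $\mu\notin\mathrm{Alt}(x,\pi(x))$ for all $x$. To exclude a trivial case, we assume that no policy is $\varepsilon$-optimal for all of $\Theta$.

**Definition 1.** An algorithm is *$(\varepsilon,\delta)$-PAC* if, for every $\theta\in\Theta$ and every environment,
$$\mathbb P(\tau<\infty,\ \hat\pi\text{ is not }\varepsilon\text{-optimal for }\theta)\le\delta .$$

*(i) Active learning.* The joint action may depend on all past observations, all current contexts and internal randomness.

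*(ii) Passive learning.* Given the contexts, sectors draw their arms independently, with known probabilities $\alpha_{x,a}\ge\alpha_0>0$.

Correctness is required in all environments. Speed is measured in the following classes.

**Definition 2.** Let $B\in\{0,\dots,S-1\}$. An environment has *strength $B$* if, in every round, $f_s=h_s(a_{N(s)})+\xi_s$, where:

- the $\xi_s$ are i.i.d. $\mathcal N(0,1)$, independent of the past, the contexts and $h$;
- $|h_s|\le1/2$;
- changing $a_t$ changes $h_s$ by at most $I_{st}$. Here $I_{st}=I_{ts}\in[0,1]$ vanishes off the edges of $G$, may depend on $h$, and satisfies $\sum_tI_{st}\le B$ for all $s$.

The function $h$ may be nonlinear, correlated across sectors and different in every round. The *clean environment* $h=0$ is the noise model of [1].

### B. Remote Electrical Tilt Networks

In RET, the arms are up-tilt, down-tilt and no change. As in [1], the target is the best update for a sector's own performance indicator. An $\varepsilon$-optimal policy is an $\varepsilon$-best response for each sector, whatever its neighbors do.

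Fix a partition $\mathcal D$ of $V$ into cliques, called *clusters*. Its *overlap* $\omega$ is the largest number of clusters that meet a single set $N[s]$.

A network is *geometric* if its sectors sit at arbitrary points of the plane, possibly coinciding, and two sectors are adjacent exactly when their distance is at most some $r$. In this case we form clusters from a grid of half-open squares of side $r/\sqrt2$. Each square induces a clique. A disk of radius $r$ meets at most four rows and four columns of the grid, so $\omega\le16$.

**Notations.** We write $u_+=\max(u,0)$. The symbols $\lesssim$ and $\asymp$ hide universal constants. We make no attempt to optimize constants.

## IV. Sample Complexity Lower Bounds

For $v\in\Theta-\Theta$, the *signal* of $v$ in context $x$ is
$$c_v(x)=\max_av^\top\phi_{x,a}-\min_av^\top\phi_{x,a}\in[0,2].$$
For a vector $c$ of signals and an integer $k\ge1$, define
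$$\Gamma_k(c)=\max_sc_s^2+\min_{u\ge0}\Big\{u+\frac1k\sum_s(c_s-u)_+^2\Big\}.\tag{1}$$
This function takes values in $[0,6]$ and is nondecreasing in each coordinate. Shifting $u$ shows that it is $5$-Lipschitz for the sup norm.

With $k=B+1$, define the rate and the characteristic time by
$$R_B(v)=\sum_{D\in\mathcal D}\mathbb E\,\Gamma_k\big((c_v(x_s))_{s\in D}\big),\qquad \frac1{T_B(\theta)}=\min_x\max_a\inf_{\mu\in\mathrm{Alt}(x,a)}R_B(\theta-\mu).\tag{2}$$
The expectation is over the contexts of one round, and $\inf\emptyset=\infty$. Our non-triviality assumption gives $T_B(\theta)>0$. If $a$ is optimal for $\theta$ in context $x$, every $\mu\in\mathrm{Alt}(x,a)$ has $c_{\theta-\mu}(x)>\varepsilon$. Hence $T_B(\theta)<\infty$.

**Theorem 1.** *Consider any graph and any partition into cliques. For every $\theta\in\Theta$ and every $B$, there is an environment of strength $B$ in which every active $(\varepsilon,\delta)$-PAC algorithm with $\delta\le4^{-K}$ satisfies*
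$$\mathbb E_\theta[\tau]\ge\frac{T_B(\theta)\log(1/\delta)}{640K^6}.$$
*For $B=0$, the clean environment has this property.*

*Interpretation.* To pass $\mu$ off as $\theta$, the environment must make each reward appear to respond to the sector's own action. It splits each signal at a level $u$.

The part below $u$ is forged by a hat-guessing strategy. This costs order $u$ in Kullback–Leibler (KL) divergence for the whole cluster, however large the cluster is. The part above $u$ is hidden in the interference that is really present, in blocks of $k$ sectors. This gives the quadratic terms of (1).

*Deterministic logs.* Passive learning needs randomization. If the logged arm is a function $a(x)$ of the context, the disturbance $(\theta-\mu)^\top\phi_{x_s,a(x_s)}+\xi_s$ makes $\mu$ indistinguishable from $\theta$.

## V. Algorithms

We now describe the passive algorithm. An active learner can run it with uniformly random arms, so that $\alpha_0=1/K$. The algorithm bets against each candidate parameter $\mu$. A bet is indexed by a guess $w\in\Theta-\Theta$ of $\theta-\mu$ and a guess $k\in\{1,\dots,S\}$ of $B+1$.

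### A. Water-filling weights

Fix a round and put $c_s=c_w(x_s)$. In each cluster $D$, call the first sector with the largest $c_s$ the *leader*. Let $u_D$ be the smallest $u\ge0$ such that $\sum_{s\in D}(c_s-u)_+\le k$. For $s\in D$, set
$$\lambda_s=\frac{(c_s-u_D)_+}{k\,c_s}+\mathbb 1\{s\text{ is the leader}\},\tag{3}$$
with $0/0=0$.

Each cluster has $\sum_{s\in D}\lambda_sc_s\le3$. Moreover, $\lambda_s\le1/k+\mathbb 1\{s\text{ is a leader}\}$, and $N[s]$ contains at most $\omega$ leaders. Therefore
$$\sum_{t\in N[s]}\lambda_tc_t\le3\omega,\qquad 2\lambda_s+\sum_tI_{st}\lambda_t\le6\omega,\tag{4}$$
where the second bound holds when the strength is $B=k-1$.

Either $u_D=0$ or $\sum_{s\in D}(c_s-u_D)_+=k$. In both cases,
$$\sum_{s\in D}\lambda_sc_s^2=\max_{s\in D}c_s^2+u_D+\frac1k\sum_{s\in D}(c_s-u_D)_+^2\ge\Gamma_k\big((c_s)_{s\in D}\big).\tag{5}$$

### B. The evidence from one round

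Let $\eta=\alpha_0/(40000\,\omega)$. For $\mu\in\mathbb R^d$, define
$$\psi_s=w^\top\Big(\phi_{x_s,a_s}-\sum_b\alpha_{x_s,b}\phi_{x_s,b}\Big),\qquad z_s=\eta\lambda_s\psi_s\tanh\big(r_s-\mu^\top\phi_{x_s,a_s}\big).$$
Since $|\psi_s|\le c_s$, the first bound in (4) places $z$ in the convex set
$$\mathcal Z=\Big\{z:\sum_{t\in N[s]}|z_t|\le\tfrac18\text{ for all }s\Big\}.$$

For $U\subseteq V$, let
$$Z_U(z)=\sum_{J\subseteq U\text{ independent in }G}\ \prod_{s\in J}z_s,$$
and write $Z=Z_V$.

**Lemma 1.** *On $\mathcal Z$, every $Z_U$ is positive, and*
$$\partial_s\log Z=Z_{V\setminus N[s]}/Z\in[3/4,4/3].$$

Write $E_n(\mu,w,k)$ for the value of $Z(z)$ in round $n$. The next lemma shows that the bet is fair against the true parameter and gains at rate (2) against a false one.

**Lemma 2.** *Conditionally on the past:*

*(i) In every environment, $\mathbb E_\theta[E_n(\theta,w,k)]=1$.*

*(ii) In every environment of strength $B$, with $\gamma=\eta\alpha_0/2000$,*
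$$\mathbb E_\theta\big[1/E_n(\theta-w,w,B+1)\big]\le e^{-\gamma R_B(w)} .$$

### C. Stopping and decision rule

For $j\ge1$, fix a $2^{-j}$-net $\mathcal W_j\subseteq\Theta-\Theta$ for the seminorm $|\cdot|$. The usual volume bound allows $|\mathcal W_j|\le2^{(j+2)d}$. After round $n$, put $j=\lceil\log_2(2nS)\rceil$ and
$$\Lambda(\delta,n)=\log\frac{S\,2^j|\mathcal W_j|}{\delta},$$
$$\Theta_n=\Big\{\mu\in\Theta:\max_{w\in\mathcal W_j,\ k\le S}\ \sum_{i=1}^n\log E_i(\mu,w,k)<\Lambda(\delta,n)\Big\}.$$
The algorithm stops at the first $n$ for which some policy is $\varepsilon$-optimal for all $\mu\in\Theta_n$. It returns such a policy.

### D. Sample complexity guarantees

**Theorem 2.** *The algorithm is $(\varepsilon,\delta)$-PAC. There is a constant $C$, depending only on $\omega$ and $\alpha_0$, such that for every $\theta\in\Theta$, every $B$ and every environment of strength $B$,*
$$\mathbb E_\theta[\tau]\le1+C\,T_B(\theta)\Big(\log\frac1\delta+d\log\big(2+dS\,T_B(\theta)\big)\Big).$$

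Consider a geometric network with uniform logging. Suppose that $\delta\le4^{-K}$ and $\log(1/\delta)\ge d\log(2+dST_B(\theta))$. Theorems 1 and 2 then show that the optimal number of rounds, in the worst environment of strength $B$, is
$$1+T_B(\theta)\log(1/\delta)$$
up to a factor depending only on $K$. This holds in both learning settings, and one algorithm achieves it for all $B$.

## VI. Applications

### A. Networks with clusters of equal size

**Corollary 1.** *Suppose that all clusters have size $m$, that $B<m$ and that $\varepsilon<1$.*

*(i) Take one context, two arms with features $\pm1/2$, and $\Theta=[-1,1]$. With $\rho=|\theta|+\varepsilon$, where $|\theta|$ is the absolute value,*
$$T_B(\theta)\asymp\frac1S\Big(\frac{1+B}{\rho^2}+\frac m\rho\Big).$$

*(ii) For any features, if $p_s(x)\ge p_{\min}$ for all $s$ and $x$, then for every $\theta$,*
$$T_B(\theta)\lesssim\frac1S\Big(\frac{1+B}{p_{\min}\varepsilon^2}+\frac m\varepsilon\Big).$$

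Interference that is present multiplies the usual cost by at most order $1+B$. Interference that is merely possible adds the second term. By Theorem 1, that term must be paid in instance (i) even in the clean environment.

### B. Beyond geometric networks

It is natural to look for a formula like (2) that is tight on all graphs. We show that such a formula would have to approximate the broadcast rate of index coding.

Let $H$ be a graph on $m$ vertices. Each vertex receives an independent uniform symbol from an alphabet of size $M$, and it guesses that symbol from those of its neighbors. Let $q_M$ be the largest probability that all guesses are correct. Shared randomness cannot increase it. Define
$$\beta(H)=\lim_{M\to\infty}\frac{\log(1/q_M)}{\log M}\in[1,m].$$
The limit exists by Fekete's lemma. Indeed, $q_{MM'}\ge q_Mq_{M'}$, and independent random embeddings into a larger alphabet show that $q_M$ is nonincreasing. The number $\beta(H)$ is the broadcast rate of index coding with side information graph $H$ [20]. We use only the definition above.

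The blow-up $H[\ell]$ replaces each vertex by a group of $\ell$ non-adjacent sectors. Two groups are completely joined when their vertices are adjacent in $H$.

Take one context, arms $a=\pm1$ with $\phi_a=a$, and $\Theta=\{\theta,-\theta\}$, where $\varepsilon/2<\theta\le1/2$. Let $\mathsf C$ be the mutual information between a uniform sign $a$ and $2\theta a+\xi$, where $\xi\sim\mathcal N(0,1)$.

**Theorem 3.** *Fix $H$ and $\theta$, and consider $H[\ell]$ in the clean environment. Every family of active $(\varepsilon,\delta)$-PAC algorithms satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{\log(1/\delta)}\ge\frac{1-o(1)}{\ell\,\beta(H)\,\mathsf C}.$$
*Some family of passive $(\varepsilon,\delta)$-PAC algorithms with uniform logging satisfies*
$$\limsup_{\delta\to0}\frac{\mathbb E_\theta[\tau]}{\log(1/\delta)}\le\frac{1+o(1)}{\ell\,\beta(H)\,\mathsf C}.$$
*Here $o(1)$ tends to $0$ as $\ell\to\infty$.*

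An edgeless graph has $\beta(H)=m$. A round on $H[\ell]$ is therefore worth $(1+o(1))\ell\beta(H)$ non-interfering sectors. For the pentagon this is $5\ell/2$, whereas the largest independent set has size $2\ell$. The ratio of the broadcast rate to the independence number is unbounded in general [23].

## VII. Proofs

We repeatedly use the following consequence of convexity:
$$\mathbb E e^{-Y}\le e^{-0.6\,\mathbb EY}\qquad\text{for every random variable }Y\in[0,1].\tag{6}$$
In the first two subsections we identify $\mathcal A$ with $\mathbb Z_K$. Inequalities between measures hold on every measurable set.

### A. Two imitation lemmas

**Lemma 3.** *Let $D$ be a clique, and let $g_s:\mathcal A\to[0,u]$ for $s\in D$. There is a random local disturbance on $D$, using only actions in $D$, whose law $Q_a$ at every $a\in\mathcal A^D$ satisfies*
$$Q_a\ge e^{-K^2u}\bigotimes_{s\in D}\mathcal N(g_s(a_s),1).$$

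*Proof.* The case $u=0$ is trivial. If $u\ge1/K$, draw $j$ uniformly from $\mathbb Z_K$ and set
$$f_s=g_s\Big(j-\sum_{t\in D\setminus\{s\}}a_t\Big)+\xi_s .$$
The event $j=\sum_{t\in D}a_t$ has probability $1/K\ge e^{-K^2u}$. On this event the output has the required product law.

Now let $0<u<1/K$. The law $\mathcal N(g_s(a_s),1)$ is the convolution over $j\in\mathcal A$ of the laws $\mathcal N(g_s(j)\mathbb 1\{a_s=j\},1/K)$. We imitate these $K$ summands independently and add the results.

Fix $j$ and put $b_s=\mathbb 1\{a_s=j\}$. The two possible laws of the summand at $s$ are at total variation distance at most
$$u\sqrt{K/(2\pi)}\le q:=Ku/2<1/2.$$
We can therefore write them as $(1-q)\nu_s+q\,\nu_{s,b_s}$, for probability measures $\nu_s,\nu_{s,0},\nu_{s,1}$.

Draw a set $\mathcal B\subseteq\{0,1\}^D$ that contains each point independently with probability $q$. Sector $s$ knows all bits except its own, so it knows the pair $\{b,b\oplus e_s\}$. If exactly one point of this pair lies in $\mathcal B$, the sector samples from $\nu_{s,i}$, where $i$ is the $s$-th bit of the other point. Otherwise it samples from $\nu_s$. This rule is local.

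Condition on $b\notin\mathcal B$, which has probability $1-q\ge e^{-Ku}$. The points $b\oplus e_s$ are distinct, so they lie in $\mathcal B$ independently with probability $q$. The outputs are thus independent, with exactly the laws $(1-q)\nu_s+q\nu_{s,b_s}$. Combining the $K$ summands proves the lemma. ∎

For the second lemma, let $\kappa=1/(2K^2)$. Let $U\in\mathbb R^{\mathbb Z_K}$ have i.i.d. coordinates with density $\kappa^{-1}\cos^2(\pi y/(2\kappa))$ on $[-\kappa,\kappa]$.

**Lemma 4.** *Let $D'$ be a clique, and let $g_s:\mathcal A\to[0,\varrho]$ for $s\in D'$, with $\varrho>0$. Define the local disturbance*
$$h_s^U(a)=\frac1\varrho\sum_{j\in\mathbb Z_K}U_j\,g_s\Big(j-\sum_{t\in D'\setminus\{s\}}a_t\Big).$$
*Its absolute value and its oscillation in $a$ are at most $1/(2K)$. There is a random vector $U'$, whose law does not depend on $a$, such that for every $a$,*
$$\mathrm{KL}\Big(\big(h^U_s(a)+g_s(a_s)\big)_{s\in D'}\ \Big\|\ \big(h^{U'}_s(a)\big)_{s\in D'}\Big)\le160K^5\varrho^2 .$$

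*Proof.* The first claim follows from $\sum_j|U_j|\le1/(2K)$. Let $J=\sum_{t\in D'}a_t$. Adding $g_s(a_s)$ to $h_s^U(a)$ for all $s$ amounts to replacing $U$ by $U+\varrho e_J$.

Let $p$ be the density of $U$, and let $p_j$ be that of $U+\varrho e_j$. Give $U'$ the density $\bar p=K^{-1}\sum_jp_j$. The square root of the one-dimensional density has a derivative of $L^2$ norm $\pi/(2\kappa)$. Hence
$$\|\sqrt{p_j}-\sqrt p\|_2\le\pi K^2\varrho .$$
The same bound holds for $\bar p$, by convexity of the squared Hellinger distance. Since $p_J\le K\bar p$,
$$\mathrm{KL}(p_J\|\bar p)\le\int\frac{(p_J-\bar p)^2}{\bar p}\le4K\|\sqrt{p_J}-\sqrt{\bar p}\|_2^2\le16\pi^2K^5\varrho^2 .$$
The data-processing inequality completes the proof. ∎

### B. Proof of Theorem 1

Write $T=T_B(\theta)$ and $k=B+1$. Let $x^\star$ attain the minimum in (2). For each arm $i$, choose $\mu_i\in\mathrm{Alt}(x^\star,i)$ such that $v_i=\theta-\mu_i$ satisfies $R_B(v_i)\le2/T$. All environments below use fresh randomness in each round, with a law that depends only on the current contexts.

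*Step 1: splitting the signal.* Fix $i$ and the contexts, and put $c_s=c_{v_i}(x_s)$. In each cluster $D$, let $u$ attain the minimum in (1). Write
$$v_i^\top\phi_{x_s,a}=o_s+g_s'(a)+g_s''(a),$$
where $o_s=\min_av_i^\top\phi_{x_s,a}$ and $g_s'(a)=\min\{u,v_i^\top\phi_{x_s,a}-o_s\}$. Then $0\le g_s'\le u$ and $0\le g_s''\le(c_s-u)_+$.

Sort $D$ by decreasing $c_s$. Cut it into consecutive blocks of $k$ sectors, the last block possibly being smaller. For each block, let $\varrho$ be its largest value of $(c_s-u)_+$. For every block after the first, $\varrho^2$ is at most the average of $(c_s-u)_+^2$ over the preceding block. Thus
$$\sum_{\text{blocks of }D}\varrho^2\le\max_{s\in D}c_s^2+\frac1k\sum_{s\in D}(c_s-u)_+^2 .\tag{7}$$

*Step 2: the true environment.* Apply Lemma 4 to $g''$, independently in each block with $\varrho>0$. This defines a disturbance $h^{(i)}$, which we set to zero on the other blocks. Let $\tilde h^{(i)}$ be its version with $U'$ in place of $U$.

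The true disturbance is $\sum_ih^{(i)}+\xi$, with independent summands. We have $|\sum_ih^{(i)}_s|\le1/2$. For $s\ne t$, take $I_{st}$ to be $1/(2K)$ times the number of indices $i$ for which $s$ and $t$ share a block. Then $I_{st}\le1/2$ and $\sum_tI_{st}\le(k-1)/2$. So this environment has strength $B$.

*Step 3: the alternatives.* Let $\zeta$ be obtained by applying Lemma 3 to $g'$, independently in each cluster. Under the parameter $\mu_i$, use the disturbance
$$o+\sum_{i'\ne i}h^{(i')}+\tilde h^{(i)}+\zeta ,$$
with independent summands. This is also the vector of residuals $r_s-\mu_i^\top\phi_{x_s,a_s}$. Under $\theta$ and the true environment, the same residual vector equals
$$o+\sum_{i'\ne i}h^{(i')}+\big(h^{(i)}+g''(a)\big)+\big(\xi+g'(a)\big).$$

Compare the independent summands using Lemma 3, Lemma 4 and (7), and then apply data processing. For every joint action, the KL divergence from the true reward law to the alternative one is at most
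$$160K^5\sum_{D\in\mathcal D}\Gamma_k\big((c_s)_{s\in D}\big).\tag{8}$$

When $B=0$, we instead use the clean environment and the alternative disturbance $o+\zeta$. By Lemma 3 and the formula for the Gaussian KL divergence, each cluster contributes at most $K^2u+\frac12\sum_{s\in D}(c_s-u)_+^2$. So (8) holds in this case too.

*Step 4: change of measure.* We may assume $\mathbb E_\theta[\tau]<\infty$. For some arm $i$, the event $\{\tau<\infty,\ \hat\pi(x^\star)=i\}$ has true probability at least $1/K$. Under the $i$-th alternative its probability is at most $\delta$.

The event $\{\tau\ge n\}$ is independent of the contexts of round $n$. By the chain rule and (8), the KL divergence between the stopped experiments is at most $160K^5R_B(v_i)\mathbb E_\theta[\tau]$. Data processing gives
$$\frac{320K^5}{T}\,\mathbb E_\theta[\tau]\ge\frac1K\log\frac1\delta-\log2\ge\frac1{2K}\log\frac1\delta .\qquad∎$$

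### C. Proof of Lemma 1

This is the standard local lemma induction [15], [16]. We show by induction on $|U|$ that $Z_U>0$ and that
$$|Z_U/Z_{U\setminus\{s\}}-1|\le2|z_s|\qquad\text{for }s\in U.$$

We have $Z_U=Z_{U\setminus\{s\}}+z_sZ_{U\setminus N[s]}$. Remove the neighbors of $s$ one at a time. By induction, $Z_{U\setminus\{s\}}/Z_{U\setminus N[s]}$ is a product of factors in $[1-2|z_t|,1+2|z_t|]$, one for each $t\in U\cap N(s)$. This product lies in $[3/4,e^{1/4}]\subset[3/4,4/3]$, which completes the induction.

The same telescoping over $N[s]$ bounds $Z/Z_{V\setminus N[s]}$. Finally, $\partial_sZ=Z_{V\setminus N[s]}$. ∎

### D. Proof of Lemma 2

Condition on the past, the contexts and the disturbance. The actions are then independent, and each $\psi_s$ has mean zero.

*(i)* At $\mu=\theta$ we have $z_s=\eta\lambda_s\psi_s\tanh f_s(a_{N(s)})$. Let $J$ be a nonempty independent set and let $s\in J$. The only factor of $\prod_{t\in J}z_t$ that depends on $a_s$ is $\psi_s$. This product therefore has mean zero, and only the empty set contributes to $\mathbb EZ$.

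*(ii)* Fix $h$ and $\xi$ as well. At $\mu=\theta-w$, the residual of sector $s$ is $y_s+\psi_s$, where
$$y_s=f_s(a_{N(s)})+\sum_b\alpha_{x_s,b}w^\top\phi_{x_s,b}$$
does not depend on $a_s$. Split $z_s=z_s^0+z_s^1$, with $z_s^0=\eta\lambda_s\psi_s\tanh y_s$.

Let $J_s=\mathbb 1\{|\xi_s|\le1\}$. When $J_s=1$, both $y_s$ and $y_s+\psi_s$ lie in $[-5/2,5/2]$, where $\tanh'\ge1/40$. Since $\tanh$ is increasing everywhere,
$$z_s^1\ge\eta\lambda_sJ_s\psi_s^2/40 .\tag{9}$$

For $\sigma\in[0,1]$, let $F(\sigma)=\mathbb E_a[1/Z(\sigma z)]$. Then $F(0)=1$ and
$$-F'(\sigma)=\sum_s\mathbb E_a[z_sY_s],\qquad Y_s=\frac{Z_{V\setminus N[s]}(\sigma z)}{Z(\sigma z)^2}.$$
By Lemma 1, $Y_sZ(\sigma z)\in[3/4,4/3]$.

*Effect of one action.* Changing $a_s$ changes $z$ in $\ell_1$ norm by at most
$$\chi_s=\eta\Big(2\lambda_sc_s+\sum_tI_{st}\lambda_tc_t\Big)\le\frac14 .$$
By Lemma 1, it changes $\log Z(\sigma z)$ by at most $4\chi_s/3\le1/3$. The numerator of $Y_s$ does not depend on $a_s$.

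Let $Y_s'$ be the value of $Y_s$ when $a_s$ is replaced by a fixed arm. Then
$$|Y_s-Y_s'|\le\big(e^{8\chi_s/3}-1\big)Y_s\le\frac{7\chi_s}{Z(\sigma z)} .$$
Since $\mathbb E_a[z_s^0Y_s']=0$, we obtain
$$|\mathbb E_a[z_s^0Y_s]|\le7\eta\lambda_sc_s\chi_sF(\sigma).\tag{10}$$

Given the other actions, $1/Z(\sigma z)$ is at least $e^{-1/3}$ times its conditional mean. Also $\mathbb E\psi_s^2\ge\alpha_0c_s^2/2$, by considering the two extreme arms. Hence (9) gives
$$\mathbb E_a[z_s^1Y_s]\ge\frac{\eta\alpha_0}{160}J_s\lambda_sc_s^2F(\sigma).\tag{11}$$

*Summing over sectors.* Put $\Sigma=\sum_s\lambda_sc_s^2$. Using $2c_sc_t\le c_s^2+c_t^2$, the symmetry of $I$ and (4), we get
$$\sum_s\lambda_sc_s\chi_s\le\eta\sum_s\lambda_sc_s^2\Big(2\lambda_s+\sum_tI_{st}\lambda_t\Big)\le6\omega\eta\Sigma .$$
Combining this with (10) and (11), and integrating $F'/F$, yields
$$\log F(1)\le-\frac{\eta\alpha_0}{160}\sum_sJ_s\lambda_sc_s^2+42\omega\eta^2\Sigma .$$

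*Averaging.* Given $h$ and the contexts, the $J_s$ are independent with mean above $2/3$. By (6) and the choice of $\eta$, the average of $F(1)$ over $\xi$ is at most
$$\exp\Big(-\frac{\eta\alpha_0}{400}\Sigma+42\omega\eta^2\Sigma\Big)\le\exp\Big(-\frac{\eta\alpha_0}{1000}\Sigma\Big).$$
This bound does not involve $h$. By (5), $\Sigma\ge\sum_D\Gamma_k((c_s)_{s\in D})$. Under the law of the contexts, these summands are independent and lie in $[0,6]$. A second use of (6) proves the claim. ∎

### E. Proof of Theorem 2

*Correctness.* By Lemma 1 and Lemma 2(i), each process $\prod_{i\le n}E_i(\theta,w,k)$ is a positive martingale with mean one. Ville's inequality and a union bound give
$$\mathbb P_\theta(\exists n:\theta\notin\Theta_n)\le\sum_{j\ge1}\sum_{w\in\mathcal W_j}\sum_{k\le S}\frac{\delta}{S2^j|\mathcal W_j|}=\delta .$$
Outside this event, any returned policy is $\varepsilon$-optimal.

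*Stopping time.* Write $T=T_B(\theta)$ and $k=B+1$. For each $x$, let $\pi^\star(x)$ attain the maximum over $a$ in (2). If $\tau>n$, then $\pi^\star$ fails to be $\varepsilon$-optimal for some $\mu\in\Theta_n$. This $\mu$ satisfies $R_B(\theta-\mu)\ge1/T$.

Choose $w\in\mathcal W_j$ with $|w-(\theta-\mu)|\le1/(2nS)$. The signals of $w$ and $\theta-\mu$ differ by at most $1/(nS)$. Hence
$$R_B(w)\ge1/T-5/n.\tag{12}$$

Keeping $w$ fixed and replacing $\mu$ by $\theta-w$ changes $z$ by at most $3\eta/(2n)$ in $\ell_1$ norm in each round. Lemma 1 then gives
$$\sum_{i\le n}\log E_i(\theta-w,w,k)<\Lambda(\delta,n)+1.\tag{13}$$

Fix a net point $w$ satisfying (12). By Markov's inequality and Lemma 2(ii), event (13) has probability at most $\exp(\Lambda(\delta,n)+6-\gamma n/T)$. A union bound over the net gives, for a universal constant $C_0\ge1$,
$$\log\mathbb P_\theta(\tau>n)\le\log\frac1\delta+C_0d\log(2nS)-\frac{\gamma n}T .$$

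Apply $\log n\le n/A+\log A$ with $A=2C_0dT/\gamma$. The right side is then at most $L-\gamma n/(2T)$, where
$$L=\log(1/\delta)+C_0d\log(4C_0dST/\gamma).$$
Since $R_B\le6S$, we have $ST\ge1/6$, so $L>0$. Finally,
$$\mathbb E_\theta[\tau]\le1+\int_0^\infty\min\{1,e^{L-\gamma y/(2T)}\}\,dy=1+\frac{2T}\gamma(L+1).\qquad∎$$

### F. Proof of Corollary 1

Put $k=B+1$. Distinguishing $u\ge\rho/2$ from $u<\rho/2$, we find for every $N\ge0$ and $\rho>0$ that
$$\tfrac14\min\{\rho,N\rho^2/k\}\le\min_{u\ge0}\{u+N(\rho-u)_+^2/k\}\le\min\{\rho,N\rho^2/k\}.\tag{14}$$

*(i)* The signal is the absolute value of $\theta-\mu$. Its infima over the two alternative sets are $(\varepsilon+\theta)_+$ and $(\varepsilon-\theta)_+$, and the larger of these is $\rho$. Thus $1/T_B(\theta)=(S/m)\Gamma_k(\rho,\dots,\rho)$. Since $k\le m$ and $\rho\le2$, we have $\rho^2\le2\min\{\rho,m\rho^2/k\}$. The claim follows from (14).

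*(ii)* Fix $x$, an optimal arm $a$ for $x$, and $\mu\in\mathrm{Alt}(x,a)$. Then $c_{\theta-\mu}(x)>\varepsilon$. Let $N$ count the sectors of a given cluster whose context is $x$. By monotonicity, (14) and (6), this cluster contributes to $R_B(\theta-\mu)$ at least
$$\frac\varepsilon4\,\mathbb E\min\{1,N\varepsilon/k\}\ge\frac\varepsilon4\big(1-\mathbb Ee^{-N\varepsilon/k}\big)\gtrsim\varepsilon\min\{1,mp_{\min}\varepsilon/k\}.$$
Sum over the $S/m$ clusters. ∎

### G. Proof of Theorem 3

For group $i$, let $a_i\in\{\pm1\}^\ell$ be its actions and let $y_i=r_i+\theta a_i\in\mathbb R^\ell$. Under $-\theta$, the vector $y$ is the disturbance itself. Under $\theta$ and the clean environment, the $y_i$ are independent given the actions, with laws $P_{a_i}=\mathcal N(2\theta a_i,I_\ell)$.

Let $\bar P=2^{-\ell}\sum_{b\in\{\pm1\}^\ell}P_b$, and define $\iota(b,y)=\log\frac{dP_b}{d\bar P}(y)\le\ell\log2$. Under $P_b$, this is a sum of $\ell$ i.i.d. terms with mean $\mathsf C$, and its law does not depend on $b$. Fix $0<\vartheta<\mathsf C/2$.

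*Upper bound.* Let $M=\lfloor e^{\ell(\mathsf C-2\vartheta)}\rfloor$. Let $\mathcal E$ be the event that $\iota(a_i,y_i)>\ell(\mathsf C-\vartheta)$ for all $i$. Under $\theta$, its probability tends to $1$ as $\ell\to\infty$. We claim that, for large $\ell$, its probability under $-\theta$ is at most $2q_M$ for every local disturbance $f$.

To prove the claim, we build a strategy for the guessing game. Using shared randomness, assign an independent uniform word in $\{\pm1\}^\ell$ to each vertex and each of its $M$ symbols. Let $a_i$ be the word of the symbol received by vertex $i$. Vertex $i$ computes $y_i$ from $f$ and the words of its neighbors. It then guesses a symbol whose word $b$ satisfies $\iota(b,y_i)>\ell(\mathsf C-\vartheta)$, if one exists.

The unused words are uniform and independent of $(a,y)$. For uniform $b$ and fixed $y_i$ we have $\mathbb Ee^{\iota(b,y_i)}=1$. By Markov's inequality, the conditional probability that some unused word passes its test is at most $me^{-\ell\vartheta}\le1/2$. The strategy therefore wins with probability at least $\mathbb P(\mathcal E)/2$, which proves the claim.

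It follows that $\frac12+\mathbb 1_{\mathcal E}/(4q_M)$ has conditional mean at most one under $-\theta$. Multiply these variables over rounds, and return arm $+1$ when the product reaches $1/\delta$. Run the symmetric test for arm $-1$ in parallel. Ville's inequality shows that this algorithm is $(\varepsilon,\delta)$-PAC.

Under $\theta$, the logarithms of the factors are bounded and i.i.d. Their mean is at least $(1-o(1))\ell\beta(H)(\mathsf C-2\vartheta)$. Wald's identity gives the upper bound with $\mathsf C-2\vartheta$ in place of $\mathsf C$.

*Lower bound.* Now let $M=\lceil e^{\ell(\mathsf C+2\vartheta)}\rceil$. We construct a local disturbance. For each group, draw $Y_{i,1},\dots,Y_{i,M}$ independently from $\bar P$. Using shared uniform variables, accept index $j$ with probability
$$e^{\iota(a_i,Y_{i,j})-\ell(\mathsf C+\vartheta)}\,\mathbb 1\{\iota(a_i,Y_{i,j})\le\ell(\mathsf C+\vartheta)\}.$$
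The symbol of group $i$ is its first accepted index, or $1$ if there is none.

Let $\mathcal T_b=\{y:\iota(b,y)\le\ell(\mathsf C+\vartheta)\}$. Then $P_b(\mathcal T_b)\to1$, uniformly in $b$. Each index is accepted with probability $e^{-\ell(\mathsf C+\vartheta)}P_{a_i}(\mathcal T_{a_i})$. For large $\ell$, some index is therefore accepted with probability at least $1/2$. Given this event, the selected vector has law $P_{a_i}(\,\cdot\mid\mathcal T_{a_i})$.

Each group can compute the symbols of its neighbors. The groups shift their symbols by shared independent uniform offsets and play an optimal guessing strategy. Whatever the symbols are, all guesses are then correct with probability $q_M$. Group $i$ outputs the vector $Y_{i,j}$ indexed by its guess.

Use this disturbance with probability $1/2$. Otherwise, use independent draws from $\bar P$. For every joint action $a$, the resulting law $Q_a$ satisfies
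$$Q_a\ge2^{-m-1}q_M\bigotimes_iP_{a_i}\ \text{ on }\prod_i\mathcal T_{a_i},\qquad Q_a\ge2^{-m\ell-1}\bigotimes_iP_{a_i}\ \text{ everywhere}.$$
Hence, uniformly in $a$,
$$\mathrm{KL}\Big(\bigotimes_iP_{a_i}\Big\|Q_a\Big)\le\log(1/q_M)+o(\ell)=(1+o(1))\ell\beta(H)(\mathsf C+2\vartheta).$$

Take $-\theta$ with this environment as the alternative, and assume $\mathbb E_\theta[\tau]<\infty$. The algorithm returns $+1$ with probability at least $1-\delta$ under $\theta$, and at most $\delta$ under the alternative. By the chain rule and data processing, $\mathbb E_\theta[\tau]$ times the last bound is at least $(1-\delta)\log(1/\delta)-\log2$.

Letting $\vartheta\to0$ proves both statements. ∎

## VIII. Conclusions

We determined, up to constants, the number of rounds needed to certify a shared tilt policy on any geometric network with unknown interference between neighbors. Independent random logging is order-optimal. Possible interference has an unavoidable cost, but this cost is much smaller than that of discarding adjacent sectors. On general graphs, the question contains the index coding problem.

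The results concern sample complexity. The constants are large, and we do not claim that the stopping rule is computationally efficient. Practical versions of the rule, direct effects that vary across sectors, and policies that optimize the spillovers themselves remain open.
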